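# The optimal weight in the Cerami condition for resonant variational–hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The smallest nondecreasing weight that can replace $1+\|u\|$ in the Cerami condition is determined for the class of resonant elliptic variational–hemivariational inequalities considered by Livrea and Molica Bisci. The data are a Dirichlet eigenvalue $\lambda_s>\lambda_{s-1}$ in dimension $N\ge3$, a closed convex set containing the span of the first $s$ eigenfunctions, and a nonlinearity of growth $|t|^{p-1}$, $2<p\le 2^*$. Its potential is bounded below, grows at most quadratically, and satisfies the nonquadraticity condition. If $s\ge3$, Cerami's weight cannot be lowered on this class. If $s=2$, the optimal weight is $(1+\|u\|)^\beta$ with $\beta=1-\frac{2N-(N-2)p}{\max\{N+2,\,N(p-1)\}}$. Moreover, on a ball the Palais–Smale condition can fail at every level for the unconstrained problem with a smooth nonlinearity of linear growth. For such problems with $s=2$, the optimal exponent is $(N-2)/(N+2)$.

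**Keywords** Cerami condition · Palais–Smale condition · Variational–hemivariational inequalities · Resonance · Nonquadraticity

**Mathematics Subject Classification** 58E05 · 49J40 · 35J20

## 1 Introduction

The min–max theorems that descend from the work of Ambrosetti and Rabinowitz [2] need a compactness assumption to pass from almost critical points to solutions. The classical one is the Palais–Smale condition (PS). Cerami [5] and Bartolo, Benci and Fortunato [3] replaced it by a condition (C), which concerns only those sequences along which $(1+\|u\|)f'(u)\to0$. Other weights were considered by Zhong [16]. Condition (C) was carried over to locally Lipschitz functions by Kourogenis and Papageorgiou [13], and to their convex perturbations by Livrea and Molica Bisci [14].

Whenever (C) is used on a class of boundary value problems, two questions arise:

(a) does (PS) actually fail in that class?

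(b) how much of the weight $1+\|u\|$ is needed?

At resonance, (C) is usually derived from the nonquadraticity condition of Costa and Magalhães [8]; see also Furtado and Silva [10]. The argument tests the equation with $u$ and uses the whole weight. The same happens in Theorem 4.1 of [14], which deals with a variational–hemivariational inequality at an eigenvalue $\lambda_s>\lambda_{s-1}$, $s\ge2$. However, the example given there satisfies (PS); see Remark 3.1 below.

The two conditions are compared by Costa [7]. Harrabi [11] bounds Palais–Smale sequences when the nonquadratic term dominates a power of the nonlinearity. A counterexample of related spirit, on a priori bounds for resonant ordinary differential equations, is due to Boscaggin and Garrione [4]. We know of no answer to (a) for autonomous Dirichlet problems under the nonquadraticity condition, nor of a sharp answer to (b).

This paper answers both questions for the class of [14, Theorem 4.1]. For dimension $N\ge3$ and nonlinearities of growth $|t|^{p-1}$, put

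$$
\beta:=1-\frac{2N-(N-2)p}{\max\{N+2,\;N(p-1)\}}\quad\text{if } s=2,\qquad \beta:=1\quad\text{if } s\ge3. \tag{1}
$$

When $2<p\le 2N/(N-2)$, a nondecreasing weight $w$ gives compactness for the whole class if and only if $\liminf_{r\to\infty}w(r)/r^\beta>0$. Thus the compactness statement in [14] can be improved exactly when $s=2$ and $p$ is subcritical, and it can never be improved to (PS).

Section 2 describes the class. Sufficiency is proved in Sect. 3 and necessity in Sect. 4. In Sect. 5 we treat the unconstrained problem with a smooth nonlinearity of linear growth, on domains whose first eigenfunction has nondegenerate maxima.

## 2 Some preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded connected open set with smooth boundary. Put $X:=H^1_0(\Omega)$, $\|u\|:=\|\nabla u\|_2$ and $2^*:=2N/(N-2)$. The norm of $X^*$ is $\|\cdot\|_*$. We write $|A|$ for the measure of $A$, $\mathbf 1_A$ for its characteristic function, and $t^\pm:=\max\{\pm t,0\}$. The letter $C$ denotes positive constants.

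Let $\lambda_1<\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$, with orthogonal eigenfunctions $\varphi_i$. Let $\varphi$ be the positive multiple of $\varphi_1$ with $\max\varphi=1$. By the lemma of Hopf and the inequality of Hardy, $|\varphi_i|\le C_i\varphi$ and $\|\zeta/\varphi\|_2\le C\|\zeta\|$ for $\zeta\in X$.

Fix $s\ge2$ with $\lambda_{s-1}<\lambda_s$, and set $X_2:=\operatorname{span}\{\varphi_1,\dots,\varphi_s\}$. Let $p\in[2,2^*]$ and $a>0$. Given $g:\mathbb R\to\mathbb R$, put $G(t):=\int_0^tg$. The symbols $G^0$ and $\partial G$ refer to Clarke's calculus [6].

We call a pair $(g,K)$ **$(p,a)$-admissible** if $K\subseteq X$ is closed and convex, $X_2\subseteq K$, and

- $(g_1)$ $g$ is measurable and $|g(t)|\le a(1+|t|^{p-1})$;
- $(g_2)$ $\limsup_{|t|\to\infty}G(t)/t^2<+\infty$;
- $(g_3)$ $\min_{y\in\partial G(t)}(yt-2G(t))\to+\infty$ as $|t|\to\infty$;
- $(g_4)$ $G(t)\ge G(1)$ for all $t$.

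For $p>2$ and $a$ small, these are the hypotheses of [14, Theorem 4.1]. We may take $g$ Borel. Note that $K+X_2=K$, since $K$ is closed and convex. The solutions of the inequality studied in [14] are the critical points on $K$ of

$$
\Phi(u):=\frac12\|u\|^2-\frac{\lambda_s}2\|u\|_2^2+\mathcal G(u),\qquad \mathcal G(u):=\int_\Omega G(u)\,dx .
$$

A **weight** is a nondecreasing function $w:[0,\infty[\,\to[1,\infty[$. Consider the following condition.

$(\mathrm{PS})^w_c$ Every sequence $\{u_n\}\subseteq K$ such that $\Phi(u_n)\to c$ and

$$
\Phi^0(u_n;v-u_n)\ge-\epsilon_n\|v-u_n\|\quad\forall v\in K,\qquad w(\|u_n\|)\,\epsilon_n\to0, \tag{2}
$$

has a convergent subsequence.

The weights $1$ and $1+r$ give (PS) and (C). If $g$ is continuous and $K$ is a linear subspace, the least possible $\epsilon_n$ is $\|\Phi'(u_n)\|_{K^*}$.

Given $\gamma_\pm>0$, define

$$
P(t):=\frac{\gamma_+}2(t^+)^2+\frac{\gamma_-}2(t^-)^2,\qquad J(u):=\frac12\|u\|^2-\frac{\lambda_s}2\|u\|_2^2+\int_\Omega P(u)\,dx .
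$$

The derivative $J':X\to X^*$ is Lipschitz continuous. With $H:=P-G$ we have $\Phi(u)=J(u)-\int_\Omega H(u)\,dx$.

The first lemma rests on a computation from [8].

**Lemma 2.1** *Under $(g_1)$–$(g_4)$, the limits $\gamma_\pm:=\lim_{t\to\pm\infty}2G(t)/t^2$ exist in $]0,\infty[$. With this choice, $H(t)=o(t^2)$ and $H(t)\to+\infty$ as $|t|\to\infty$.*

*Proof* For almost every $t$ we have $g(t)\in\partial G(t)$ and $(G/t^2)'=(tg-2G)/t^3$. By $(g_2)$ and $(g_3)$ the limits exist and are finite, and

$$
H(t)=t^2\int_t^{\infty}\frac{\tau g(\tau)-2G(\tau)}{\tau^3}\,d\tau\qquad(t>0). \tag{3}
$$

A similar formula holds for $t<0$. Hence $H\to+\infty$ by $(g_3)$. Then $P=G+H\to+\infty$ by $(g_4)$, so $\gamma_\pm>0$. □

**Lemma 2.2** *Let $(g_1)$ hold, let $u\in K$, and suppose that $\Phi^0(u;v-u)\ge-\epsilon\|v-u\|$ for all $v\in K$. Then there is $y\in L^{p'}(\Omega)$ such that $y\in\partial G(u)$ a.e. in $\Omega$, $y=g(u)$ a.e. in $\{\nabla u\ne0\}$, and*

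$$
\int_\Omega\nabla u\cdot\nabla(v-u)\,dx+\int_\Omega(y-\lambda_su)(v-u)\,dx\ge-\epsilon\|v-u\|\qquad\forall v\in K. \tag{4}
$$

*Proof* The continuous convex function $v\mapsto\Phi^0(u;v-u)+\epsilon\|v-u\|$ attains its minimum over $K$ at $u$. The sum rule gives (4) for some $y\in\partial\mathcal G(u)$. By [6, Theorems 2.3.10 and 2.7.5], $y\in L^{p'}(\Omega)$ and $y\in\partial G(u)$ a.e.

Marcus and Mizel [15] proved that composition with a Lipschitz function vanishing at $0$ is continuous on $X$. Apply this to the primitive of $\arctan g$. If $u_j\to u$ in $X$, then $\arctan g(u_j)\nabla u_j\to\arctan g(u)\nabla u$ in $L^2$. Hence $g(u_j)\to g(u)$ in measure on $\{\nabla u\neq0\}$.

Now $\mathcal G(u'+t\zeta)-\mathcal G(u')=\int_0^t\int_\Omega g(u'+\tau\zeta)\zeta\,dx\,d\tau$. By $(g_1)$ and Vitali's theorem, for $\zeta\in X$,

$$
\int_\Omega y\zeta\,dx\le\mathcal G^0(u;\zeta)\le\int_{\{\nabla u\ne0\}}g(u)\zeta\,dx+a\int_{\{\nabla u=0\}}(1+|u|^{p-1})|\zeta|\,dx .
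$$

The inequality between the outer terms extends by density to $\zeta\in L^p(\Omega)$. Taking $\zeta$ that vanishes on $\{\nabla u=0\}$ completes the proof. □

## 3 Weights that give compactness

**Theorem 3.1** *Let $2\le p\le2^*$, let $(g,K)$ be $(p,a)$-admissible, and let $\beta$ be given by (1). If $\liminf_{r\to\infty}w(r)/r^\beta>0$, then $(\mathrm{PS})^w_c$ holds for every $c\in\mathbb R$.*

*Proof* Of $(g_4)$ we use only that $G$ is bounded below. After subtracting a constant from $G$, we may suppose that $yt-2G(t)\ge0$ for all $t$ and all $y\in\partial G(t)$. Then $H\ge0$ by (3). Let $\Phi(u_n)\to c$, let (2) hold, and let $y_n$ be given by Lemma 2.2.

*Step 1. Bounded sequences.* Suppose that $u_n\rightharpoonup u$. Then $u\in K$, and (4) with $v=u$ gives

$$
\|u_n\|^2\le\|u\|^2+\int_\Omega y_n(u-u_n)\,dx+o(1).
$$

For fixed $k$, the integral over $\{|u_n|\le k\}$ tends to zero. The complement $A_n$ of this set has measure at most $C/k^2$. Since $y_nu_n\ge2\inf G$, the integral over $A_n$ is at most $C\|u\mathbf 1_{A_n}\|_p+C|A_n|$. This is small for large $k$, uniformly in $n$. Thus $\limsup\|u_n\|\le\|u\|$, and $u_n\to u$.

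*Step 2. The classical estimate.* It remains to exclude that $\|u_n\|\to\infty$. Assume this, drop the index $n$, and pass to subsequences freely. Put

$$
I:=\int_\Omega(yu-2G(u))\,dx,\qquad M:=\int_\Omega H(u)\,dx .
$$

Since $\|u\|^2\le\lambda_s\|u\|_2^2+C$, the functions $u/\|u\|$ converge in $L^2$ and a.e. to a nonzero limit. Fatou's lemma gives $I\to\infty$ and $M\to\infty$. On the other hand, (4) with $v=0$ yields

$$
I\le\epsilon\|u\|-2\Phi(u)\le C\|u\|^{1-\beta}. \tag{5}
$$

If $\beta=1$ this is a contradiction, as in [8, 14]. From now on $s=2$ and $p<2^*$.

*Step 3. Reduction to the first eigenfunction.* Write $u=R\varphi+z$ with $z\perp\varphi$. Replacing $G(t)$ by $G(-t)$ and $K$ by $-K$ if necessary, assume $R\ge0$. Put $h:=P'(u)-y$ and

$$
\sigma:=\frac{yu-2G(u)}{u}\,\mathbf 1_{\{|u|>1\}},\qquad h_0:=h+\sigma .
$$

Then $h_0=2H(u)/u$ on $\{|u|>1\}$, and $h_0$ is bounded elsewhere. Since $H=o(t^2)$ and $M\to\infty$, we have $\|h_0\|_2^2=o(M)$. Moreover $|\sigma|\le C|u|^{p-1}$, so $|\sigma|^{p'}\le C\sigma u$. Hence

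$$
\|\sigma\|_{p'}^{p'}\le CI. \tag{6}
$$

As $M\le C\|u\|^2$, it follows that $\|h\|_*=o(\|u\|)$.

We have $J'(R\varphi)=R\mu\varphi$ with $\mu:=\lambda_1-\lambda_2+\gamma_+$. Since $\|z\|^2\ge\lambda_2\|z\|_2^2$ and $P'$ is strongly monotone,

$$
\langle J'(u),z\rangle=\langle J'(u)-J'(R\varphi),z\rangle\ge C^{-1}\|z\|^2 .
$$

Using (4) with $v=R\varphi$ and with $v=u\pm\varphi$, we obtain

$$
\|z\|\le C(\|h\|_*+\epsilon),\qquad|\mu|R\le C(\|z\|+\|h\|_*+\epsilon). \tag{7}
$$

Therefore $\|z\|=o(R)$ and $\mu=0$. Thus $J$ and $J'$ vanish at $R\varphi$, and $M=J(u)-\Phi(u)\le C\|z\|^2+C$. Consequently

$$
\|z\|\to\infty,\qquad M\le C\|z\|^2,\qquad\|h_0\|_*=o(\|z\|).
$$

In view of (7), a contradiction follows once we prove

$$
\|\sigma\|_*=o(\|z\|). \tag{8}
$$

*Step 4. A partition of $\Omega$.* Near the boundary use coordinates $x=\xi+\tau\nu(\xi)$, where $\xi\in\partial\Omega$, $\nu$ is the inner normal and $0<\tau<\delta$. For small $\delta$ we have $2c_0\le\partial_\tau\varphi\le C_0$ in this collar, with $c_0>0$ and $(C_0+c_0)\delta\le1/2$.

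As in the method of Lipschitz truncation [1], let $z^*$ be the uncentred maximal function of $|\partial_\tau z|$ along each normal segment. Define:

- $\Omega_1$, the set of points of the collar where $z^*\le c_0R$;
- $\Omega_2$, the set of points outside the collar where $|z|\le R\varphi/2$;
- $\Omega_3:=\Omega\setminus(\Omega_1\cup\Omega_2)$.

The maximal inequality in $L^2$ and Chebyshev's inequality give $|\Omega_3|\le C\|z\|^2/R^2$.

Put $q:=2N/(N+2)$, so that $\|\cdot\|_*\le C\|\cdot\|_q$, and $\kappa:=1/p-1/2^*\le1/N$. By (1), $1-\beta\le2\kappa p'$. Hence (5), (6) and Hölder's inequality yield

$$
\|\sigma\mathbf 1_{\Omega_3}\|_q\le\|\sigma\|_{p'}|\Omega_3|^\kappa\le CR^{(1-\beta)/p'-2\kappa}\|z\|^{2\kappa}=o(\|z\|).
$$

On $\Omega_2$ we have $C^{-1}R\le u\le2R$. There $|\sigma|\le CR^{p-1}$, and $\int_{\Omega_2}|\sigma|\le CI/R\le CR^{-\beta}$. By (1), $\beta\ge(N-2)(p-1)/(N+2)$, and so

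$$
\|\sigma\mathbf 1_{\Omega_2}\|_q\le CR^{-\beta/q+(p-1)/2^*}\le C .
$$

*Step 5. The set $\Omega_1$.* On almost every normal segment, the points of $\Omega_1$ satisfy

$$
c_0R\tau\le u(\tau)\le R/2,\qquad|u(\tau)-u(\tau')|\ge c_0R|\tau-\tau'| .
$$

Also $\partial_\tau u\ge c_0R$ a.e. in $\Omega_1$. By Lemma 2.2, $\sigma=\bar\sigma(u)$ a.e. in $\Omega_1$, where

$$
\bar\sigma(t):=\Big(g(t)-\frac{2G(t)}t\Big)\mathbf 1_{\{t>1\}}=\Big(\frac{2H(t)}t-H'(t)\Big)\mathbf 1_{\{t>1\}}\ge0\quad\text{a.e.}
$$

If $\zeta\in X$, then $|\zeta|\le\tau^{1/2}\|\partial_\tau\zeta\|_{L^2(0,\delta)}$ on almost every segment. Use $\tau\le u/(c_0R)$, change variables by $t=u(\tau)$, and integrate over $\partial\Omega$. This gives

$$
\|\sigma\mathbf 1_{\Omega_1}\|_*\le CR^{-3/2}\int_1^{R/2}\bar\sigma(t)\,t^{1/2}dt\le CR^{-3/2}\Big(H(1)+\frac52\int_1^{R/2}\frac{H(t)}{t^{1/2}}\,dt\Big),
$$

after an integration by parts. Put $\Theta:=\int_0^{R/2}H$. Since $\int_1^{R/2}H(t)t^{-1}dt=o(R^2)$, the Cauchy–Schwarz inequality gives

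$$
\|\sigma\mathbf 1_{\Omega_1}\|_*\le o(1)\big(1+(\Theta/R)^{1/2}\big). \tag{9}
$$

Finally, $u/R\to\varphi$ in $L^2$, so $|\{u\ge R/2\}|\ge C^{-1}$. Apply Poincaré's inequality in $W^{1,1}_0(\Omega)$ to the function $\int_0^{\min\{u^+,R/2\}}H$. As $H\le CR^2$ on $[0,R/2]$, we get

$$
\Theta\le C\int_{\{0<u<R/2\}}H(u)\,(R+|\nabla z|)\,dx\le CRM+CRM^{1/2}\|z\|\le CR\|z\|^2 .
$$

Together with (9) and Step 4, this proves (8). □

**Remark 3.1** If $yt-2G(t)\ge C^{-1}|t|$ for large $|t|$ and all $y\in\partial G(t)$, then $I\ge C^{-1}\|u\|$ in Step 2. The first inequality in (5) then gives (PS), for every $s$. This applies to Example 4.1 of [14].

## 4 Existence of unbounded sequences

The main result of this section is the converse of Theorem 3.1.

**Theorem 4.1** *Let $2<p\le2^*$ and $a>0$, and let $\beta$ be given by (1). Suppose that $\liminf_{r\to\infty}w(r)/r^\beta=0$. Then there is a $(p,a)$-admissible pair $(g,K)$, with $g\in C^\infty(\mathbb R)$ and $K$ a closed linear subspace, for which $(\mathrm{PS})^w_c$ fails at every $c\in\mathbb R$. If $s\ge3$, one can also require $|g(t)|\le C|t|$.*

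We shall build functions with a plateau and place a thin peak of $g$ at the height of each plateau. Such a peak changes $\Phi'$ but hardly changes $\Phi$. Fix a sequence $\{E_n\}$ that is dense in $[1,\infty[$.

**Lemma 4.1** *Let $2<p\le2^*$, $a>0$, $\gamma_\pm>0$, and let $K\supseteq X_2$ be a closed linear subspace. Suppose there are $u_n\in K\cap L^\infty(\Omega)$, $T_n\to+\infty$ and $0\le D_n=o(T_n^{p-1})$ such that:*

- $(a_1)$ *$J(u_n)=E_n$, and $u_n\to\pm\infty$ a.e. in $\Omega_\pm$ while $u_n\to0$ a.e. elsewhere, for some measurable sets $\Omega_\pm$ with $|\Omega_+|>0$;*
- $(a_2)$ $w(\|u_n\|)\,\|J'(u_n)+D_n\mathbf 1_{\{u_n=T_n\}}\|_{K^*}\to0$;
- $(a_3)$ *$w(\|u_n\|)\,\|h(u_n)\|_{K^*}\to0$ for every compactly supported Lipschitz function $h$ with $h(0)=0$.*

*Then there is $g\in C^\infty(\mathbb R)$ such that $(g,K)$ is $(p,a)$-admissible and $(\mathrm{PS})^w_c$ fails for every $c$. If $D_n=O(T_n)$, then $|g(t)|\le C|t|$.*

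*Proof* Choose $t_0\ge1$ such that $1/|t|\le|P'(t)|\le\frac a2|t|^{p-1}$ for $|t|\ge t_0$. Let $g_0$ be $P'$ times a smooth function with values in $[0,1]$, equal to $0$ on $[-t_0,t_0]$ and to $1$ outside a compact set. Let $\{c_k\}$ be dense in $\mathbb R$. We define inductively indices $n_k$ and smooth functions $g_k$ that equal $P'$ outside a compact set.

Pick $t_k>t_{k-1}+1$, larger than $\|u_{n_j}\|_\infty$ for all $j<k$, such that $g_{k-1}=P'$ for $|t|\ge t_k$. Take an odd $r_k\in C_c^\infty(\{|t|>t_k\})$ with $0\le t\,r_k(t)\le1$. The integral $\int_0^\infty r_k$ can be made as large as we please.

Let $\tilde H$ and $\tilde\Phi$ correspond to $g_{k-1}-r_k$. Then $\tilde H$ is bounded and $\tilde H(0)=0$. By $(a_1)$,

$$
\int_\Omega\tilde H(u_n)\,dx\to M_k:=\tilde H(+\infty)|\Omega_+|+\tilde H(-\infty)|\Omega_-| .
$$

Choose $r_k$ so that $\int_0^\infty r_k\ge1$ and $c_k+M_k\ge1$. Along a subsequence, $E_n\to c_k+M_k$. By $(a_2)$, and $(a_3)$ with $h=\tilde H'$, there is $n=n_k>n_{k-1}$ such that

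$$
|\tilde\Phi(u_n)-c_k|<\frac1k,\qquad w(\|u_n\|)\,\|\tilde\Phi'(u_n)+D_n\mathbf 1_{\{u_n=T_n\}}\|_{K^*}<\frac1k . \tag{10}
$$

We may also require that $T_n$ lie to the right of $\operatorname{supp}r_k$ and that $D_n\le\frac a3T_n^{p-1}$.

Let $\sigma_k$ be smooth, with $0\le\sigma_k\le D_n=\sigma_k(T_n)$ and support in $[T_n-\eta,T_n+\eta]$. As $\eta\to0$, we have $\sigma_k(u_n)\to D_n\mathbf 1_{\{u_n=T_n\}}$ in $L^2(\Omega)$ and $\int\sigma_k\to0$. Put $g_k:=g_{k-1}-r_k+\sigma_k$. By (10), for small $\eta$ the functional $\Phi_k$ of $g_k$ satisfies

$$
|\Phi_k(u_{n_k})-c_k|<\frac1k,\qquad w(\|u_{n_k}\|)\,\|\Phi_k'(u_{n_k})\|_{K^*}<\frac1k . \tag{11}
$$

We also take $\eta$ so small that $\operatorname{supp}\sigma_k\subset\,]t_k,\infty[$, $\sigma_k(t)\le\frac a2|t|^{p-1}$ and $\int\sigma_k\le2^{-k}$.

The limit $g:=\lim g_k$ is smooth. It agrees with $g_k$ on the range of $u_{n_k}$, so (11) holds for $\Phi$. Every real number is a cluster point of $\{c_k\}$, and $\|u_n\|\to\infty$ by $(a_1)$. Hence $(\mathrm{PS})^w_c$ fails for all $c$.

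By construction $|g(t)|\le a|t|^{p-1}$, $tg(t)\ge0$ and $g=0$ on $[-1,1]$. This gives $(g_1)$ and $(g_4)$. Moreover $H(t)\to+\infty$ as $|t|\to\infty$, and $tH'(t)\le1$ for $|t|>t_1$. Since $G=P-H$ and $tg-2G=2H-tH'$, conditions $(g_2)$ and $(g_3)$ follow. Finally $|g|\le|P'|+\sum\sigma_k$, which gives the last assertion. □

**Remark 4.1** Two observations will help to check $(a_2)$ and $(a_3)$.

(i) Let $Z$ be a closed subspace and $K=Z+\operatorname{span}\{e_1,\dots,e_k\}$. Then $K$ is closed, and $\|\ell\|_{K^*}\le C\max_i|\ell(e_i)|$ for all $\ell\in X^*$ that vanish on $Z$.

(ii) If $u\ge R\varphi/2$ and $h$ is bounded with compact support, then $|h(u)|\le C_h/(R\varphi)$. Hardy's inequality gives $\|h(u)\|_*\le C_h'/R$.

Below, $\chi\in C_c^\infty(B(0,2))$ is a fixed function with $0\le\chi\le1$ and $\{\chi=1\}=\overline{B}(0,1)$. We write $\chi_{x,\rho}:=\chi((\cdot-x)/\rho)$.

*Proof of Theorem 4.1 for $s=2$* Take $\gamma_\pm=\lambda_2-\lambda_1$. Then $J(u)=\frac12(\|u\|^2-\lambda_1\|u\|_2^2)$, and $J(R\varphi+z)=J(z)$. Put $\theta:=\frac{N+2}{2(p-1)}\ge\frac{N-2}2$. Fix $n$ and write $E:=E_n$. Let $\eta>0$ be small, depending only on $\chi$, and let $A$ be large, depending on $n$. The symbols $O(\cdot)$ refer to $R\to\infty$.

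For large $R$ we choose a point $x_R$ and a radius $\rho\to0$ such that $S:=R\varphi(x_R)$ satisfies

$$
A\rho^{-\theta}\le S\le2A\rho^{-\theta},\qquad R\rho^{N/2}\sup_{B(x_R,2\rho)\cap\Omega}|\nabla\varphi|\le\eta,\qquad\rho^{\frac{N-2}2}\frac SR=O(R^{-\beta}). \tag{12}
$$

*If $p\le2+2/N$,* define $\rho$ by $2A\rho^{-\theta}=R$, and take $x_R$ at distance $3\rho$ from a fixed maximum point of $\varphi$. The second quantity in (12) is $O(R\rho^{(N+2)/2})=O(R^{2-p})$. The third is $O(R^{-(N-2)(p-1)/(N+2)})$, which is $O(R^{-\beta})$.

*If $p>2+2/N$,* define $\rho$ by $R\rho^{N/2}\|\nabla\varphi\|_\infty=\eta$. Then $A\rho^{-\theta}=O(R^{2\theta/N})=o(R)$, so we can take $x_R$ with $S=A\rho^{-\theta}$. The third quantity is $O(R^{-2+2/N+2\theta/N})$, which is again $O(R^{-\beta})$.

By (12), $|R\varphi-S|\le2\eta\rho^{1-N/2}\le S/4$ on $B(x_R,2\rho)$. In particular the closure of this ball lies in $\Omega$. For $\tau\ge0$ put

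$$
T:=S-\tau\rho^{1-N/2},\qquad z:=\chi_{x_R,\rho}\,(T-R\varphi),\qquad u:=R\varphi+z .
$$

Then $\big|\|z\|-\tau\|\nabla\chi\|_2\big|\le C\eta$, and $\|z\|^2/4\le J(z)\le\|z\|^2/2$ for small $\rho$. So we can choose $\tau$ with $J(u)=J(z)=E$. It satisfies $4\eta\le C^{-1}\sqrt E\le\tau\le C\sqrt E$, with $C$ depending only on $\chi$. On $B(x_R,2\rho)$ we therefore have

$$
\tfrac12\tau\rho^{1-N/2}\le R\varphi-T\le2\tau\rho^{1-N/2}.
$$

For large $A$ we have $T\ge3S/4$, and hence $u\ge R\varphi/2$. The level sets of $\varphi$ are null, so $\{u=T\}$ is $B:=B(x_R,\rho)$ up to a null set. Define

$$
D:=\frac{2E}{\int_B|z|\,dx}\le C\sqrt E\,\rho^{-\frac{N+2}2}\le C\sqrt E\,(S/A)^{p-1}.
$$

Fix $A$ so large that $D\le T^{p-1}/n$. The functional

$$
\ell:=J'(u)+D\mathbf 1_B=-\Delta z-\lambda_1z+D\mathbf 1_B
$$

is supported in $B(x_R,2\rho)$, and $\ell(z)=0$ by the choice of $D$. For $i=1,2$, (12) gives

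$$
|\ell(\varphi_i)|\le C\int_\Omega(|z|+D\mathbf 1_B)\varphi\,dx=O\big(\rho^{\frac{N-2}2}S/R\big)=O(R^{-\beta}).
$$

As $R\to\infty$, the closed balls $\overline B(x_R,2\rho)$ either shrink to a point that they do not contain, or approach $\partial\Omega$. Also $T\to\infty$, and $\|u\|\le(\|\varphi\|+1)R$ for large $R$. By the hypothesis on $w$, we can choose $R=R_n$ successively so that the balls are pairwise disjoint, $T_n\ge n$, and

$$
w(\|u_n\|)\big(R_n^{-1}+|\ell_n(\varphi_1)|+|\ell_n(\varphi_2)|\big)\le1/n .
$$

Let $Z$ be the closed span of the $z_n$, and $K:=X_2+Z$. Each $\ell_n$ vanishes on $Z$. Remark 4.1 gives $(a_2)$ and $(a_3)$, while $(a_1)$ holds with $\Omega_+=\Omega$. Lemma 4.1 concludes the proof. □

*Proof of Theorem 4.1 for $s\ge3$* In this case $\lambda_2<\lambda_s$.

*Step 1. The choice of $\gamma_\pm$.* By de Figueiredo and Gossez [9], the Fučík spectrum contains a continuous strictly decreasing curve through $(\lambda_2,\lambda_2)$. Hence there are $\nu_\pm\in\,]\lambda_1,\lambda_s[$, with $\nu_+$ not an eigenvalue, and a nonzero $v_0\in X\cap C^1(\overline\Omega)$ such that

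$$
-\Delta v_0=\nu_+v_0^+-\nu_-v_0^- .
$$

This function changes sign. After scaling, $v_0\ge3$ on two disjoint balls $B',B''\Subset\Omega$.

The functions $1,\varphi_1,\dots,\varphi_s$ are linearly independent on every ball in $\Omega$. Indeed, a linear relation extends to $\Omega$ by analyticity, and the boundary values remove the constant. So there are $\zeta_1,\dots,\zeta_s\in C_c^\infty(B'')$ with $\int\zeta_j\varphi_i=\delta_{ij}$.

For small $\delta>0$ put $\mu:=\nu_++\delta$, $L:=-\Delta-\mu$ and $\gamma_\pm:=\lambda_s-\nu_\pm-\delta>0$. Define

$$
\Pi v:=v-\sum_{j=1}^s\frac{\langle J'(v),\varphi_j\rangle}{\lambda_j-\mu}\,\zeta_j .
$$

We have $J'(v_0)=-\delta v_0$ and $J(v_0)=-\frac\delta2\|v_0\|_2^2$. Thus $\Pi v_0-v_0=O(\delta)$ and $J(\Pi v_0)=-\frac\delta2\|v_0\|_2^2+O(\delta^2)$. Fix $\delta$ and a ball $\mathcal U\subset X$ centred at $v_0$ such that

$$
J(\Pi v)<0,\qquad\|\Pi v-v\|_\infty<1/2\qquad\forall v\in\mathcal U .
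$$

Choose $\zeta_0\in C_c^\infty(B'')$ orthogonal to $X_2$, with $\|\zeta_0\|_\infty\le1/2$ and $\|\zeta_0\|$ so large that $J(\Pi v+\zeta_0)>0$ for all $v\in\mathcal U$. A rapidly oscillating function, corrected by the $\zeta_j$, will do.

Let $v\in\mathcal U$ satisfy $v\ge2$ on $B''$. For some $\tau\in\,]0,1[$, the function $\tilde v:=\Pi v+\tau\zeta_0$ has $J(\tilde v)=0$. Since $\tilde v\ge1$ on $B''$ and $\tilde v=v$ elsewhere, $J'(\tilde v)=J'(v)+L(\tilde v-v)$. By the definition of $\Pi$, it follows that $J'(\tilde v)$ vanishes on $X_2$.

*Step 2. A profile with low plateaus.* Let $t\in\,]0,1[$ be a point of differentiability of the distribution function of $|v_0|$. Take $t$ so small that $v_1:=(v_0-t)^+-(v_0+t)^-$ lies in $\mathcal U$. Then $|\{0<|v_1|\le r\}|\le Cr$ for all $r>0$.

Choose disjoint balls $B(x_j,2\rho_j)\subset B'$, $j\in\mathbb N$, and set

$$
U_j:=B(x_j,\rho_j),\qquad\theta_j(x):=\min\{1,(2-|x-x_j|/\rho_j)^+\}.
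$$

Given numbers $e_j\in\,]0,1]$, put $v_2:=v_1+\sum_j\theta_j(e_j-v_1)$. Then $\|v_2-v_1\|^2\le C\sum\rho_j^{N-2}$. Fix the radii so small that $v_2\in\mathcal U$ for every choice of $\{e_j\}$.

On $B(x_j,2\rho_j)\setminus U_j$ we have $v_2\ge2(|x-x_j|/\rho_j-1)$. Therefore $v:=\tilde v_2$ satisfies

$$
v=e_j\ \text{ on }U_j,\qquad J(v)=0,\qquad J'(v)=0\ \text{ on }X_2+\mathbb Rv, \tag{13}
$$

$$
\|v\|+\|v\|_\infty\le C_1,\qquad\Big|\{0<|v|\le r\}\setminus\bigcup\nolimits_jU_j\Big|\le C_1r\quad\forall r>0. \tag{14}
$$

Here $\langle J'(v),v\rangle=2J(v)=0$ by homogeneity. The constant $C_1$ does not depend on $\{e_j\}$, which will be chosen in Step 4.

*Step 3. A well in each plateau.* Fix $n$. Choose $\eta_0,\dots,\eta_s\in C_c^\infty(U_n\setminus\{x_n\})$ biorthogonal in $L^2$ to $1,\varphi_1,\dots,\varphi_s$. For small $r$ put $B_r:=B(x_n,r)$ and $d:=\vartheta r^{-2}$, with $\vartheta\ge0$ in a bounded interval. Define $z:=-\chi_{x_n,r}+\sum_{i=0}^sk_i\eta_i$, where

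$$
k_0:=\int\chi_{x_n,r},\qquad k_i:=\int\chi_{x_n,r}\varphi_i-\frac d{\lambda_i-\mu}\int_{B_r}\varphi_i\quad(1\le i\le s).
$$

Then $\int z=0$, and $\ell:=Lz+d\mathbf 1_{B_r}$ vanishes on $X_2$. Since $k_i=O(r^{N-2})$,

$$
\ell(z)=\langle Lz,z\rangle-d|B_r|=r^{N-2}\big(\|\nabla\chi\|_2^2-\vartheta|B(0,1)|+o(1)\big).
$$

For small $r$ there is thus $\vartheta>0$ with $\ell(z)=0$, and then $\langle Lz,z\rangle>0$.

Multiply $z$ and $d$ by a suitable $b_n>0$. We obtain $z_n\in C_c^\infty(U_n)$ and $D_n>0$ with the following properties:

- $\int z_n=0$ and $\langle Lz_n,z_n\rangle=2E_n$;
- $z_n$ attains its minimum $-b_n$ exactly on a closed ball $Q_n$;
- $\ell_n:=Lz_n+D_n\mathbf 1_{Q_n}$ vanishes on $X_2$ and on every $z_j$.

*Step 4. The sequence.* Put $T_n:=n(1+D_n)$ and $S_n:=T_n+b_n$. By the hypothesis on $w$, we can choose $R_n\ge\|z_n\|+1$ successively so that the numbers $e_n:=S_n/R_n\le1$ decrease, $e_{n+1}\le R_n^{-2}$, and

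$$
w\big((C_1+1)R_n\big)\,S_n(1+D_n)/R_n\le1/n . \tag{15}
$$

Let $v$ be the corresponding function of Step 2 and $Z$ the closed span of the $z_n$. Put

$$
K:=X_2+\mathbb Rv+Z,\qquad u_n:=R_nv+z_n .
$$

Then $\|u_n\|\le(C_1+1)R_n$. Since $v$ is constant on $U_j$ and $\int z_j=0$, (13) shows that $J'(v)$ vanishes on all of $K$.

Both $R_nv$ and $u_n$ are positive on $U_n$, and they coincide elsewhere. Hence $J(u_n)=E_n$ and $J'(u_n)=R_nJ'(v)+Lz_n$. At each point, $u_n=R_nv$ for all but at most one $n$. So $(a_1)$ holds with $\Omega_\pm=\{\pm v>0\}$.

On $U_j$, $j\ne n$, the function $u_n$ is constant. Its value exceeds $T_n$ if $j<n$ and lies in $]0,1/R_n]$ if $j>n$. Thus $\{u_n=T_n\}$ consists of $Q_n$ and a set disjoint from all the $U_j$, of measure at most $C_1T_n/R_n$ by (14). Moreover $\ell_n(v)=D_ne_n|Q_n|$.

It follows that the functional in $(a_2)$ vanishes on $Z$, and that its values at $v,\varphi_1,\dots,\varphi_s$ are $O(D_nS_n/R_n)$. Remark 4.1(i) and (15) give $(a_2)$.

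Finally, let $h$ be as in $(a_3)$ and let $n$ be large. Then $h(u_n)$ is zero on $U_j$ for $j\le n$. For $j>n$ it is constant on $U_j$, of size $O(1/R_n)$. Hence $h(u_n)$ vanishes on $Z$, and $\|h(u_n)\|_1=O(1/R_n)$ by (14). This gives $(a_3)$. Since $D_n=o(T_n)$, Lemma 4.1 completes the proof. □

## 5 An application

When $K=X$ and $g$ is smooth, the inequality becomes the Dirichlet problem

$$
-\Delta u-\lambda_su+g(u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
$$

The loss of compactness occurs here too. We assume

$$
|\{\varphi>1-\epsilon\}|=O(\epsilon^{N/2})\qquad\text{as }\epsilon\to0^+ . \tag{16}
$$

This holds if the Hessian of $\varphi$ is nonsingular at each global maximum point, and in particular on a ball.

**Theorem 5.1** *Let (16) hold, and let $2<p\le2^*$ and $a>0$. Suppose that*

$$
\liminf_{r\to\infty}\ w(r)\,r^{-\frac{N-2}{N+2}}=0. \tag{17}
$$

*Then there is $g\in C^\infty(\mathbb R)$ with $|g(t)|\le C|t|$ such that $(g,X)$ is $(p,a)$-admissible and $(\mathrm{PS})^w_c$ fails at every level. Conversely, if $s=2$ and (17) is false, then $(\mathrm{PS})^w_c$ holds at every level for each admissible pair with $|g(t)|\le C(1+|t|)$.*

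*Proof* The converse is Theorem 3.1 with $p=2$.

For the first assertion take $\gamma_\pm=\lambda_s-\lambda_1$. Then $J(y)=\frac12(\|y\|^2-\lambda_1\|y\|_2^2)$ is convex. On the hyperplane $Y:=\{y\in X:\int y\varphi=\int\varphi^2\}$ it satisfies $J(y)\ge C^{-1}\|y-\varphi\|^2$. For small $\epsilon>0$ consider the obstacle problem

$$
q(\epsilon):=\min\{J(y):y\in Y,\ y\le1-\epsilon\}.
$$

Put $k:=(\varphi-1+2\epsilon)^+$. By (16), $\|k\|^2=\lambda_1\int\varphi k=O(\epsilon^{(N+2)/2})$. Thus $t(\varphi-k)\in Y$ for some $t=1+O(\epsilon^{(N+2)/2})$, and $t(\varphi-k)\le t(1-2\epsilon)<1-\epsilon$. This function is a competitor, with energy $t^2J(k)$.

On the other hand, every competitor satisfies $\varphi-y\ge\epsilon/2$ on a ball of radius $C^{-1}\sqrt\epsilon$. With Sobolev's inequality we obtain

$$
C^{-1}\epsilon^{(N+2)/2}\le q(\epsilon)\le C\epsilon^{(N+2)/2}. \tag{18}
$$

The function $q$ is convex, hence continuous for small $\epsilon>0$.

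Let $y=y_\epsilon$ be the minimizer and $Q:=\{y=1-\epsilon\}$. Multiples of $\varphi-k$ show that $\int\varphi^2$ is interior to the range of $\int y\varphi$ over $\{y\le1-\epsilon\}$. So the constraint $y\in Y$ has a Lagrange multiplier $\kappa$.

By the regularity theory for the obstacle problem [12, Chap. IV], $y\in H^2(\Omega)$ and $J'(y)=\kappa\varphi-m$, where $m\ge0$ vanishes outside $Q$. Since $\Delta y=0$ a.e. in $Q$, we have $m=(\lambda_1(1-\epsilon)+\kappa\varphi)\mathbf 1_Q$. That is,

$$
J'(y)+\lambda_1(1-\epsilon)\mathbf 1_Q=\kappa\varphi\,\mathbf 1_{\Omega\setminus Q}. \tag{19}
$$

Testing $J'(y)$ with $\varphi$ gives $\kappa\|\varphi\|_2^2=\int m\varphi$. Hence $\kappa\ge0$ and $\kappa+|Q|\le C\int m$. By convexity,

$$
q(2\epsilon)\ge q(\epsilon)+\int_\Omega m\,(y_\epsilon-y_{2\epsilon})\,dx\ge\epsilon\int_\Omega m\,dx .
$$

Therefore $\kappa+|Q|=O(\epsilon^{N/2})$ by (18).

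By (19), $(-\Delta-\lambda_1)(y-\varphi)\to0$ in every $L^r$, $r<\infty$, as $\epsilon\to0$. Since $y-\varphi\perp\varphi$, it follows that $y\to\varphi$ in $C^1(\overline\Omega)$. In particular $y\ge\varphi/2$ for small $\epsilon$.

Now fix $n$. For large $R$, choose $\epsilon$ with $R^2q(\epsilon)=E_n$, and put $u:=Ry_\epsilon$, $T:=R(1-\epsilon)$ and $D:=\lambda_1T$. Then $J(u)=E_n$, $u\ge R\varphi/2$ and $\|u\|\le2\|\varphi\|R$. By (18) and (19),

$$
\|J'(u)+D\mathbf 1_{\{u=T\}}\|_*\le CR\kappa=O\big(R^{1-\frac{2N}{N+2}}\big)=O\big(R^{-\frac{N-2}{N+2}}\big).
$$

In view of (17) and Remark 4.1(ii), a suitable choice of $R=R_n\to\infty$ gives $(a_1)$–$(a_3)$ with $K=X$. Since $D_n=\lambda_1T_n$ and $p>2$, Lemma 4.1 applies. □

**Example 5.1** Let $\Omega$ be a ball in $\mathbb R^3$ and $s=2$. For nonlinearities of linear growth, the optimal weight is $(1+\|u\|)^{1/5}$, with or without constraint. For the class of all $(p,a)$-admissible pairs, the optimal exponent is $(p-1)/5$ when $2<p\le8/3$, and $\frac43-\frac5{3(p-1)}$ when $8/3\le p\le6$.

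**Remark 5.1** Our examples concern compactness and not solvability: $g$ vanishes near the origin, so $u=0$ is a solution. Theorem 4.1 also uses the freedom in the choice of $K$. If $K=X$ is prescribed, we have determined the optimal weight only for $s=2$, linear growth, and domains satisfying (16).
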